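# HOW OFTEN IS A TRUE REGRESSION MODEL REJECTED AT EVERY BANDWIDTH?

Claude

*Autonomous unpublished manuscript*

> The wild bootstrap test of Härdle and Mammen is often run at many bandwidths, and rejection at all of them is taken as stronger evidence than rejection at one. We determine by how much. We treat models that are linear in the parameter, with a regular design, heteroscedastic errors having all moments, a radially decreasing kernel, and bandwidths between two admissible powers of the sample size. The probability that a true model is rejected throughout a fine grid from $h$ to $Rh$ lies between two constant multiples of $R^{-\theta}$. The exponent depends only on the kernel, the dimension and the level. At level $1/2$ it equals $1/4$ for the uniform kernel on the line and $3/8$ for the Gaussian kernel in the plane. For smaller levels we give bounds that become sharp as the level tends to zero. The wild bootstrap with common multipliers estimates this probability with vanishing relative error.

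*Key words and phrases.* Wild bootstrap, goodness-of-fit test, significance trace, persistence exponent, strong approximation.

**1. Motivation.** Härdle and Mammen (1993) test a parametric regression model by the integrated squared distance between a kernel estimate and the smoothed parametric fit. In their analysis of Engel curves they do not settle on one bandwidth. They tabulate the wild bootstrap $p$-value at ten bandwidths, from 0.05 to 0.50, and report that the linear model is rejected at all of them. Such a curve of $p$-values is now called a *significance trace*; see Azzalini and Bowman (1993), Bowman and Azzalini (1997) and Hart (1997). How much does agreement along the trace add to a single rejection? For a true model, ten rejections at level $\alpha$ have asymptotic probability at most $\alpha$. For independent tests the probability would be $\alpha^{10}$.

Under the assumptions of Section 3, we show that on a fine grid this probability obeys a power law in the ratio $R$ of the largest to the smallest bandwidth. The exponent is free of the design, the error distribution and the model, and it is small. For the quartic kernel used by Härdle and Mammen, and small levels, the range must be widened by a factor of about 175 to gain the equivalent of one further independent test.

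There are two difficulties. First, when $R$ is a power of $n$ the probability is a negative power of $n$, and this power can be arbitrarily large. A central limit theorem, or an expansion of fixed order, then says nothing. We couple the whole trace with a stationary Gaussian process outside an event less likely than every power of $n$. Second, we need the probability that this process stays above a level for a long time. We determine it up to a constant factor for every continuous stationary Gaussian process whose correlations are nonnegative and decay exponentially.

The statistical theory for several bandwidths has concentrated on the opposite event, rejection at *some* bandwidth; see Horowitz and Spokoiny (2001), Zhang (2003) and Guerre and Lavergne (2005). Armstrong and Kolesár (2018) use a stationary limit in the logarithm of the bandwidth to correct estimates at a point for bandwidth snooping. Gao and Gijbels (2008) expand size and power at a single bandwidth. We know of no earlier determination of the probability of rejection at every bandwidth.

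The Gaussian problem goes back to Slepian (1962) and is surveyed, under the name *persistence*, by Aurzada and Simon (2015). Dembo, Poonen, Shao and Zeitouni (2002) and Dembo and Mukherjee (2015) transfer persistence exponents to random polynomials and to the heat equation. Feldheim, Feldheim and Mukherjee (2021) establish the existence of exponents in great generality. The general results known to us leave a factor $R^{o(1)}$ undetermined, which Proposition 2 removes for the class above. The values $1/4$ and $3/8$ are known Gaussian exponents. What is new about them is their appearance in this test.

Section 2 introduces the trace and its limit, and Section 3 lists the assumptions. The power law is given in Section 4. Section 5 treats the bootstrap of the whole trace. Section 6 contains examples and returns to the Engel curves. All proofs are in Section 7.

**2. What does the trace look like when the model is true?** We observe i.i.d. pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$ with
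$$Y_i=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad \operatorname{var}(\varepsilon_i\mid X_i=x)=\sigma^2(x).$$
The model is $m_\beta=\langle\beta,g(\cdot)\rangle$, $\beta\in\mathbb R^k$. Let $\hat\beta$ be the least squares estimator and $e_i=Y_i-m_{\hat\beta}(X_i)$. Put $K_h=h^{-d}K(\cdot/h)$ and $\hat f_h=n^{-1}\sum_iK_h(\cdot-X_i)$, and let $\hat m_h$ be the Nadaraya–Watson estimator. With a weight function $\pi$, the statistic of Härdle and Mammen is
$$T_n(h)=nh^{d/2}\int\Big(\frac{\sum_iK_h(x-X_i)e_i}{\sum_iK_h(x-X_i)}\Big)^2\pi(x)\,dx=\sum_{i,j}a_{ij}(h)e_ie_j,$$
where $0/0=0$ and
$$a_{ij}(h)=\frac{h^{d/2}}n\int K_h(x-X_i)K_h(x-X_j)\frac{\pi(x)}{\hat f_h(x)^2}\,dx .$$

The wild bootstrap recomputes the fit and the statistic from $Y_i^*=m_{\hat\beta}(X_i)+\tilde\varepsilon_iV_i$. Call the result $T^*(h)$. The multipliers $V_i$ are i.i.d. and independent of the data, with mean 0, variance 1 and all moments finite. This includes the two-point law of Härdle and Mammen. We allow their *kernel residuals* $\tilde\varepsilon_i=Y_i-\hat m_h(X_i)$, and also the *parametric residuals* $\tilde\varepsilon_i=e_i$ used, for instance, by Li and Wang (1998). With $P^*$ denoting probability given the data, the trace is
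$$\hat p(h)=\hat G_h(T_n(h)),\qquad \hat G_h(t)=P^*(T^*(h)\ge t).$$

Let $\kappa=K*K$. The coefficient $a_{ij}(h)$ is roughly proportional to $h^{-d/2}\kappa((X_i-X_j)/h)$. This suggests the centered stationary Gaussian process $Z(u)$, $u=\log h$, with correlation
$$r(u)=e^{-d|u|/2}\,\frac{\int\kappa(y)\kappa(e^{-|u|}y)\,dy}{\int\kappa^2}.$$
For our kernels $\kappa$ is a nonincreasing function of $|y|$. Therefore
$$e^{-d|u|/2}\le r(u)\le C_0e^{-d|u|/2},\qquad C_0=\kappa(0)\Big/\!\int\kappa^2 . \tag{2.1}$$
In particular $E(Z(u)-Z(u'))^2\le d|u-u'|$, and we take $Z$ continuous. Writing $\kappa(y)=\kappa_0(|y|)$, the correlation length is
$$\tau=\int_{-\infty}^\infty r(u)\,du=\frac{\big(\int_0^\infty\kappa_0(t)t^{d/2-1}dt\big)^2}{\int_0^\infty\kappa_0(t)^2t^{d-1}dt}\ \ge\ \frac4d .$$
For a set $H$ of bandwidths put $Z_H=(Z(\log h))_{h\in H}$ and
$$\Pi_H(z)=P\big(Z(\log h)\ge z\text{ for all }h\in H\big).$$
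We write $\bar\Phi=1-\Phi$ for the normal tail and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

**3. Assumptions.** The following conditions are in force in all statements about $T_n$. The first two concern the observations.

(A1). The density $f$ of $X_i$ is Lipschitz and bounded away from zero on $[0,1]^d$. The weight $\pi\ge0$ is Lipschitz, is not identically zero, and has compact support in $(0,1)^d$.

(A2). The function $\sigma^2$ is Lipschitz and bounded away from zero, and $\sup_xE(|\varepsilon_i|^q\mid X_i=x)<\infty$ for every $q$.

The model is assumed to be true.

(P1). We have $m=m_\beta$ for some $\beta$. The function $g$ is bounded and $Eg(X_i)g(X_i)^T$ is nonsingular.

For the smoother we require the following.

(K1). $K$ is a probability density, is a nonincreasing function of $|x|$, and satisfies $K(x)\le Ce^{-|x|}$.

(K2). $H=H_n$ is a nonrandom nonempty set of at most $n^{C_H}$ bandwidths in $[n^{-\gamma_1},n^{-\gamma_2}]$, where $0<\gamma_2<\gamma_1<1/d$.

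(K3). If kernel residuals are used, then $m$ is twice continuously differentiable, $d\le7$ and $\gamma_1<2/(3d)$.

Condition (K1) covers the uniform, Epanechnikov, quartic and Gaussian kernels. Both (K2) and (K3) admit a range of powers of $n$ around the usual bandwidth $n^{-1/(d+4)}$. Bandwidths that do not tend to zero are not covered.

We put $R=\max H/\min H$. This ratio may be bounded or may grow with $n$. We call $H$ *fine* if the logarithms of consecutive elements differ by at most $n^{-\eta}$, for some fixed $\eta>0$.

**4. The probability of rejecting everywhere.** For random vectors indexed by $H$ define
$$D_\epsilon(U,U')=\inf P\Big(\max_{h\in H}|U_h-U'_h|>\epsilon\Big),$$
where the infimum is over all couplings. We write $D^*_\epsilon$ when the law of the first argument is taken given the data. Put
$$\mu_n(h)=\sum_ia_{ii}(h)\sigma^2(X_i),\qquad v^2=2\int\kappa^2\int\frac{\sigma^4\pi^2}{f^2},$$
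and let $S_n=(T_n-\mu_n)/v$ and $S^*=(T^*-\mu_n)/v$. In $S^*$ the same multipliers are used for all $h$.

PROPOSITION 1. *Under the assumptions of Section 3 there is $c>0$ such that, with $\epsilon_n=n^{-c}$, for every $A>0$,*
$$D_{\epsilon_n}(S_n,Z_H)=O(n^{-A}),\qquad P\big(D^*_{\epsilon_n}(S^*,Z_H)>n^{-A}\big)=O(n^{-A}).$$

Since $c$ does not depend on $A$, the approximation carries over to rare events.

THEOREM 1. *Under the assumptions of Section 3 there is $c>0$ such that, for every $A>0$, some constant $C_A$, all $n$ and all $\alpha\in(0,1)$,*
$$\Big|P\big(\hat p(h)\le\alpha\text{ for all }h\in H\big)-\Pi_H(z_\alpha)\Big|\le C_A\big(n^{-c}\,\Pi_H(z_\alpha)+n^{-A}\big).$$

The next proposition evaluates the Gaussian probability. The vector form is needed in Section 5.

PROPOSITION 2. *Let $U=(U_1,\dots,U_B)$ be a continuous centered stationary Gaussian process on $\mathbb R$ with positive variances. Suppose that, for some $C_0,\lambda>0$ and all $j,l,u,u'$,*
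$$0\le\operatorname{cov}(U_j(u),U_l(u'))\le C_0e^{-\lambda|u-u'|}.$$
*Then for every real $z$ there are $\theta\in(0,\infty)$ and $c>0$ such that, for all $L\ge0$,*
$$ce^{-\theta L}\le P\big(U_j(u)\ge z\text{ for all }j\text{ and all }u\in[0,L]\big)\le e^{-\theta L}.$$

The existence of $\theta$ and the upper bound are classical consequences of Slepian's inequality. The point is the lower bound. Together with Theorem 1 it gives our main result.

THEOREM 2. *Make the assumptions of Section 3, let $H$ be fine, and fix $\alpha\in(0,1)$. There are positive finite numbers $\theta(\alpha)$ and $c_\alpha$, depending only on $K$, $d$ and $\alpha$, such that*
$$(c_\alpha+o(1))\,R^{-\theta(\alpha)}\le P\big(\hat p(h)\le\alpha\text{ for all }h\in H\big)\le(1+o(1))\,R^{-\theta(\alpha)}.$$
*For $\alpha\le1/2$,*
$$\theta(\tfrac12)+\frac{z_\alpha^2}{2\tau}\ \le\ \theta(\alpha)\ \le\ \Big(\sqrt{\theta(\tfrac12)}+\frac{z_\alpha}{\sqrt{2\tau}}\Big)^2\ \le\ \frac d8\,(z_\alpha+2)^2. \tag{4.1}$$

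By (4.1), $\theta(\alpha)\sim\tau^{-1}\log(1/\alpha)$ as $\alpha\to0$. On the logarithmic scale, a long trace at a small level therefore counts as $\tau^{-1}\log R$ independent tests. The last bound in (4.1) shows that no kernel satisfying (K1) can make agreement much more informative. We do not prove that $R^{\theta(\alpha)}$ times the probability converges, and we have no closed form for $\theta(\alpha)$ when $\alpha<1/2$.

**5. How to bootstrap the trace.** Suppose that each vector of multipliers is used at all bandwidths. Every bootstrap sample then has a trace of its own, and the probability of rejection everywhere can be estimated by
$$\hat\Pi(\alpha)=P^*\big(\hat G_h(T^*(h))\le\alpha\text{ for all }h\in H\big).$$
No second level of resampling is needed.

In practice only finitely many samples are drawn, and the strongest possible outcome is a Monte Carlo $p$-value of zero at every bandwidth. Let $T^{*1},\dots,T^{*B}$ come from $B$ independent vectors of multipliers, each used for all $h$.

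THEOREM 3. *Make the assumptions of Section 3.*

(a) *There is $c>0$ such that, for every $A>0$, with probability $1-O(n^{-A})$ and for all $\alpha\in(0,1)$,*
$$|\hat\Pi(\alpha)-\Pi_H(z_\alpha)|\le C_A\big(n^{-c}\,\Pi_H(z_\alpha)+n^{-A}\big).$$

(b) *Let $H$ be fine and $B$ fixed. There are positive finite numbers $\theta_B$ and $c_B$, depending only on $K$, $d$ and $B$, such that*
$$(c_B+o(1))R^{-\theta_B}\le P\Big(T_n(h)>\max_{j\le B}T^{*j}(h)\text{ for all }h\in H\Big)\le(1+o(1))R^{-\theta_B}.$$
*Moreover $\theta_1=\theta(1/2)$.*

For fixed $\alpha$, $\Pi_H(z_\alpha)$ is at least a negative power of $n$, by Proposition 2. So the ratio of $\hat\Pi(\alpha)$ to the true probability tends to one in probability. Part (b) gives $\theta(1/2)$ a direct meaning: it governs the chance that the observed curve $T_n(\cdot)$ stays above one bootstrap curve.

**6. Examples and an application.** For the uniform kernel on the line,
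$$r(u)=\tfrac32e^{-|u|/2}-\tfrac12e^{-3|u|/2},\qquad\tau=16/3 .$$
This is the correlation of standardized integrated Brownian motion in logarithmic time. For the Gaussian kernel,
$$r(u)=(\cosh u)^{-d/2},$$
and $\tau=3.14\ldots$ when $d=2$. This is the correlation of the solution at one point of the heat equation started from white noise, at time $e^{2u}$. Known results on these processes give two exact exponents.

PROPOSITION 3. *For the uniform kernel with $d=1$, $\theta(1/2)=1/4$ and $0.50\le\theta(0.05)\le1.01$. For the Gaussian kernel with $d=2$, $\theta(1/2)=3/8$ and $0.80\le\theta(0.05)\le1.61$.*

For a moderate range of bandwidths the following bounds are more useful. They rest on the energy method that Adler, Moldavskaya and Samorodnitsky (2014) developed for high minima.

PROPOSITION 4. *Under (K1), for every finite $H$ with ratio $R$ and every $z\ge0$,*
$$\Phi\Big(\Phi^{-1}(p_R)-z\sqrt{1+\tfrac d4\log R}\Big)\le\Pi_H(z)\le\bar\Phi\Big(z\sqrt{\tfrac2{1+r(\log R)}}\Big),$$
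*where $p_R=\arcsin(R^{-d/2})/(2\arcsin1)$.*

Thus, as $\alpha\to0$, the effective number $\log\Pi_H(z_\alpha)/\log\alpha$ of independent tests is asymptotically between $2/(1+r(\log R))$ and $1+(d/4)\log R$. This holds however many bandwidths are inserted.

In the Engel curve analysis $d=1$, $R=10$ and the kernel is quartic, so that
$$\kappa_0(t)=\tfrac5{3584}(2-t)^5(t^4+10t^3+36t^2+40t+16),\qquad0\le t\le2 .$$
Integration gives $r(\log10)\approx0.436$, $\tau\approx5.17$ and $e^\tau\approx175$. In the Gaussian limit and at small levels, the ten bandwidths are therefore worth between 1.39 and 1.58 independent tests. This is only an asymptotic guide, since the larger bandwidths in that table are not small. It does not put the rejection of the linear Engel curve in doubt. It indicates that the evidence comes from the smallness of the individual $p$-values, and hardly from their number.

**7. Proofs.** The letters $c$ and $C$ denote positive constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $U\prec u$ if, for every $\eta>0$, $|U|\le n^\eta u$ w.o.p. Such bounds are uniform in the indices $i,h,h'$. As there are polynomially many indices, they hold for all of them simultaneously.

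We use the following known facts.

(i) If $\eta_i$ are independent and centered with $\|\eta_i\|_q\le M_q$, $q\ge2$, then
$$\Big\|\sum_ic_i\eta_i\Big\|_q\le C_qM_q\Big(\sum_i c_i^2\Big)^{1/2},\qquad\Big\|\sum_{i\ne j}c_{ij}\eta_i\eta_j\Big\|_q\le C_qM_q^2\Big(\sum_{i\ne j} c_{ij}^2\Big)^{1/2}. \tag{7.1}$$
These follow from the inequalities of Burkholder and Minkowski; compare Whittle (1960). With Markov's inequality they give bounds of the form $\prec$.

(ii) A sum of independent centered vectors in $\mathbb R^N$, each of norm at most $s$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $CN^{5/2}\exp\{-t/(CN^{5/2}s)\}$. Here $C$ is absolute [Zaitsev (1987)].

(iii) $D_\epsilon(U,U')$ is the supremum of $P(U\in\mathcal A)-P(U'\in\mathcal A^\epsilon)$ over closed sets $\mathcal A$, where $\mathcal A^\epsilon$ is the closed $\epsilon$-neighborhood [Strassen (1965)]. Hence conditional bounds on $D_\epsilon$ may be averaged. Also $D_{\epsilon+\epsilon'}(U,U'')\le D_\epsilon(U,U')+D_{\epsilon'}(U',U'')$.

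(iv) For centered Gaussian vectors with equal variances, the probability of lying above a given barrier increases with the covariances [Slepian (1962)]. This probability is a log-concave function of the barrier [Prékopa (1973)]. Both facts extend to continuous processes by monotone limits.

Divide $[0,1]^d$ into congruent cubes, called *cells*, with side of order $n^{-\gamma_2/2}$. Write $\sigma_i=\sigma(X_i)$.

LEMMA 1. *There is $c_0\in(0,1/2)$ such that w.o.p., uniformly in $h,h'\in H$, in $i,j$ and in the cell $J$, we have $\hat f_h\ge c$ on $[0,1]^d$ and*
$$0\le a_{ij}(h)\le Cn^{-1}h^{-d/2},\qquad\sum_ja_{ij}(h)\le Ch^{d/2},\qquad\sum_ja_{ij}(h)^2\le C/n, \tag{7.2}$$
$$2\sum_{i\ne j}a_{ij}(h)a_{ij}(h')\sigma_i^2\sigma_j^2=v^2r(\log(h'/h))+O(n^{-c_0}), \tag{7.3}$$
$$\sum_{X_i,X_j\text{ in different cells}}a_{ij}(h)^2+\sum_{X_i,X_j\in J}a_{ij}(h)^2=O(n^{-c_0}). \tag{7.4}$$

PROOF. Take $\gamma'\in(\gamma_1,1/d)$ and divide $[0,1]^d$ into small cubes $I$ with side of order $n^{-\gamma'}$. By Chernoff's bound, w.o.p. each of them contains $(1+O(n^{-c}))\,n\int_If$ design points. We work on this event.

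Let $\psi$ be a nonincreasing function of $|y|$ with $0\le\psi\le Ce^{-|y|/2}$. It is a mixture of indicators of balls. Hence its oscillation over balls of radius $\delta\le1$ has integral $O(\delta)$. Summing over the small cubes, we get for each Lipschitz function $\chi$, uniformly in $x$, $h$ and $\psi$,
$$\frac1n\sum_j\psi_h(x-X_j)\chi(X_j)=\int_{[0,1]^d}\psi_h(x-y)\chi(y)f(y)\,dy+O(n^{-c}). \tag{7.5}$$
For $x$ in the support of $\pi$ the integral equals $\chi(x)f(x)\int\psi+O(h)$. Taking $\psi=K$ shows that $\hat f_h\ge c$ on the cube and that $\hat f_h=f+O(n^{-c})$ on the support of $\pi$.

Put $w=\pi/f^2$, extended by zero, and $\bar a_{ij}=n^{-1}h^{-d/2}e^{-|X_i-X_j|/(2h)}$. The function $w$ is Lipschitz, and $K(y)K(y-x)\le Ce^{-|x|/2}e^{-|y|/2}$. It follows that
$$a_{ij}(h)=n^{-1}h^{d/2}\kappa_h(X_i-X_j)\,w(X_i)+O(n^{-c})\,\bar a_{ij},\qquad a_{ij}(h)\le C\bar a_{ij}.$$
By (7.5) with $\psi=e^{-|\cdot|/2}$, the numbers $\bar a_{ij}$ satisfy (7.2). Hence so do the $a_{ij}$.

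In (7.3), the Cauchy–Schwarz inequality allows us to replace $a_{ij}$ by its leading term. Adding the diagonal costs $O(n^{d\gamma_1-1})$. For $h\le h'$ put $\psi(y)=\kappa(y)\kappa(yh/h')$, so that $(hh')^{d/2}\kappa_h\kappa_{h'}=(h/h')^{d/2}\psi_h$. Apply (7.5) with $\chi=\sigma^2$ to the sum over $j$, and then sum over $i$. The result is
$$2(h/h')^{d/2}\int\psi\int w^2\sigma^4f^2+O(n^{-c}),$$
which is (7.3).

For (7.4), pairs at distance above $n^{-3\gamma_2/4}$ contribute less than any power of $n$. Any other pair in different cells has $X_i$ within this distance of a cell boundary. There are $O(n^{1-\gamma_2/4})$ such points, and a cell contains $O(n^{1-d\gamma_2/2})$ points. Now use the last bound in (7.2). □

For a vector $\eta$ write $Q(h;\eta)=\sum_{i\ne j}a_{ij}(h)\eta_i\eta_j$.

LEMMA 2. *Fix a design as in Lemma 1 and put $\rho=c_0/100$. Let $\eta_i$ be independent and centered, with $\|\eta_i\|_q\le M_qn^{\rho/8}$ for all $q$. Suppose that $Q(h;\eta)$ and $Q(h';\eta)$ have covariance $v^2r(\log(h'/h))+O(n^{-c_0})$. Then, with $\epsilon=n^{-\rho/5}$,*
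$$D_\epsilon\big(Q(\cdot\,;\eta)/v,\,Z_H\big)=O(n^{-A})\quad\text{for every }A.$$
*The bound is uniform over such designs and such $\eta$.*

PROOF. Choose $H'\subset H$ with $N\le Cn^\rho\log n$ elements such that every $h\in H$ has some $h'\in H'$ with $|\log(h'/h)|\le n^{-\rho}$. By (7.3), (2.1) and (A2),
$$\sum_{i\ne j}(a_{ij}(h)-a_{ij}(h'))^2\le Cn^{-\rho}.$$
So $Q(h;\eta)-Q(h';\eta)\prec n^{-\rho/4}$ by (7.1). Likewise $Z(\log h)-Z(\log h')\prec n^{-\rho/2}$. It remains to couple on $H'$.

Delete the pairs lying in different cells. By (7.4) and (7.1), this changes $Q$ by a quantity $\prec n^{\rho/4-c_0/2}$. The deleted and retained parts are uncorrelated, so covariances change by $O(n^{\rho/2-c_0})$.

What is left is a sum over cells of independent centered vectors in $\mathbb R^N$. Their Euclidean lengths have $L_q$-norm at most
$$C_qN^{1/2}n^{\rho/4-c_0/2}\le C_qn^{-c_0/3}.$$
Truncate these vectors at length $n^{-c_0/4}$ and recenter them. This changes the sum by $O(n^{-A})$ w.o.p., and its covariance by $O(n^{-A})$. Fact (ii) with $t=n^{-\rho}$ couples the new sum with a Gaussian vector. The failure probability is at most $Cn^{3\rho}\exp(-cn^{21\rho})$.

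The covariance matrix $\Sigma'$ of this Gaussian vector differs from the covariance matrix $\Sigma$ of $vZ_{H'}$ by $O(Nn^{\rho/2-c_0})=O(n^{-c_0/2})$ in operator norm. Hence
$$\|\Sigma'^{1/2}-\Sigma^{1/2}\|\le\|\Sigma'-\Sigma\|^{1/2}=O(n^{-c_0/4}).$$
Apply both square roots to the same standard normal vector. The coordinates of the difference are $\prec n^{-c_0/4}$, which completes the coupling. □

PROOF OF PROPOSITION 1. Let $\mathbf A=(a_{ij}(h))$, and let $\mathbf G$ have rows $g(X_i)^T$. By Hoeffding's inequality, the smallest eigenvalue of $\mathbf G^T\mathbf G/n$ is bounded below w.o.p.

First consider $\eta=\varepsilon$, conditionally on the design. The residual vector is $\eta-\mathbf Gb$ with $b=(\mathbf G^T\mathbf G)^{-1}\mathbf G^T\eta\prec n^{-1/2}$. By (7.2) the entries of $\mathbf{AG}$ are $O(h^{d/2})$. Thus $\mathbf G^T\mathbf{AG}=O(nh^{d/2})$ and $\mathbf G^T\mathbf A\eta\prec n^{1/2}h^{d/2}$, so
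$$(\eta-\mathbf Gb)^T\mathbf A(\eta-\mathbf Gb)-\eta^T\mathbf A\eta\prec h^{d/2}.$$
Moreover $\sum_ia_{ii}(\eta_i^2-E\eta_i^2)\prec(nh^d)^{-1/2}$. Therefore
$$T_n(h)-\mu_n(h)-Q(h;\varepsilon)\prec n^{-c}.$$
The first assertion follows from (7.3), Lemma 2 and fact (iii).

For the bootstrap put $\delta_i=\varepsilon_i-\tilde\varepsilon_i$. We claim that
$$\max_i|\delta_i|\prec n^{-c},\qquad\sum_ia_{ii}\tilde\varepsilon_i^2-\mu_n(h)\prec n^{-c}. \tag{7.6}$$
In view of the bound on the diagonal above, the second claim follows once $\sum a_{ii}\delta_i^2$ and $\sum a_{ii}\delta_i\varepsilon_i$ are $\prec n^{-c}$. Note that $\sum_ia_{ii}\le Ch^{-d/2}$.

For parametric residuals, $\delta_i=\langle\hat\beta-\beta,g(X_i)\rangle\prec n^{-1/2}$. The two sums are then $\prec n^{-1}h^{-d/2}$, which proves (7.6).

For kernel residuals,
$$\delta_i=\Delta_i+\sum_js_{ij}\varepsilon_j,\qquad s_{ij}=\frac{K_h(X_i-X_j)}{n\hat f_h(X_i)},\qquad\Delta_i=\sum_js_{ij}\big(m(X_j)-m(X_i)\big).$$
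Here $\sum_js_{ij}=1$ and $s_{ij}\le C/(nh^d)$, and $|\Delta_i|\le Ch$ by (7.5). So $\delta_i\prec h+(nh^d)^{-1/2}$.

Fix a neighborhood of the support of $\pi$ with closure inside the open cube. For $X_i$ outside it, $a_{ii}$ is smaller than every power of $n$. For $X_i$ inside it, $n^{-1}\sum_jK_h(X_i-X_j)(m(X_j)-m(X_i))$ has conditional mean $O(h^2)$ given $X_i$. This uses the symmetry of $K$, (A1) and (K3). Bernstein's inequality then gives $\Delta_i\prec h^2+(nh^d)^{-1/2}$. Hence
$$\sum_ia_{ii}\delta_i^2\prec h^{4-d/2}+n^{-1}h^{-3d/2}.$$
Split $\sum a_{ii}\delta_i\varepsilon_i$ into its linear, off-diagonal and diagonal parts. By (7.1) and (7.2),
$$\sum_ia_{ii}\delta_i\varepsilon_i\prec(nh^d)^{-1/2}+n^{-1}h^{-3d/2}.$$
Both bounds are $O(n^{-c})$ by (K3), and (7.6) is proved.

Now $\max_i(|\varepsilon_i|+|\tilde\varepsilon_i|)\prec1$. We may therefore repeat the first argument with $\eta_i=\tilde\varepsilon_iV_i$, conditionally on the data. By (7.1), (7.2) and (7.6), we may also replace $\tilde\varepsilon_i$ by $\varepsilon_i$ in the off-diagonal part. This gives
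$$T^*(h)-\mu_n(h)-Q\big(h;(\varepsilon_iV_i)_i\big)\prec n^{-c}. \tag{7.7}$$
Given the data, the quadratic forms in (7.7) have covariance $2\sum_{i\ne j}a_{ij}(h)a_{ij}(h')\varepsilon_i^2\varepsilon_j^2$. We have $\sum_ja_{ij}(h)a_{ij}(h')\le C/n$. Applying (7.1) to the variables $\varepsilon_i^2-\sigma_i^2$ shows that this covariance differs from the left side of (7.3) by a quantity $\prec n^{-1/2}$.

So w.o.p. Lemma 2 applies, given the data, to $\eta_i=\varepsilon_iV_i$. Finally, by Markov's inequality, an event of overwhelming joint probability has w.o.p. conditional probability at least $1-n^{-A}$. Applying this to (7.7) finishes the proof. □

We next record how Gaussian probabilities change with the level. The argument is the shift inequality of Kuelbs and Li (1998); see Aurzada and Dereich (2013) for its use in persistence problems.

For a finite measure $\nu$ with compact support, put
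$$\zeta=\int Z\,d\nu,\qquad s^2=\operatorname{var}\zeta,\qquad g_\nu(u)=\int r(u-u')\,d\nu(u').$$
The law of $Z+tg_\nu$ has density $\exp(t\zeta-t^2s^2/2)$ with respect to that of $Z$. By the Neyman–Pearson lemma, this shift changes $\Phi^{-1}$ of any probability by at most $|t|s$. Let $F(z)$ be the probability that $Z\ge z$ on a closed subset of $[0,L]$. If $g_\nu\ge1$ on $[0,L]$, it follows that
$$\Phi^{-1}F(z)-ts\le\Phi^{-1}F(z+t)\le\Phi^{-1}F(z),\qquad t\ge0. \tag{7.8}$$
Let $\tau_M=\int_{-M}^Mr$, and take for $\nu$ Lebesgue measure on $[-M,L+M]$ divided by $\tau_M$. Then $g_\nu\ge1$ on $[0,L]$, because $r\ge0$, and
$$s^2\le(L+2M)\,\tau/\tau_M^2. \tag{7.9}$$

Suppose now that $L\le C\log n$ and $|t|\le Cn^{-c}$. For $x\ge-\log n$ and $|\delta|\le1/\log n$ we have $|\Phi(x+\delta)/\Phi(x)-1|\le C|\delta|\log n$. For $x<-\log n$, both $\Phi(x)$ and $\Phi(x+\delta)$ are $O(n^{-A})$. Hence, uniformly in $z$,
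$$F(z+t)=\big(1+O(n^{-c/2})\big)F(z)+O(n^{-A})\quad\text{for every }A. \tag{7.10}$$

PROOF OF THEOREM 1. Fix $A$, put $\alpha_n=n^{-A-C_H}$, and let $\epsilon=\epsilon_n$ be as in Proposition 1, with $c<1$. With probability $1-O(n^{-A})$ we have $D_\epsilon^*(S^*,Z_H)\le\alpha_n/n$. On this event, for all $h\in H$ and all $t$,
$$\bar\Phi(t+\epsilon)-\alpha_n/n\le\hat G_h(\mu_n(h)+vt)\le\bar\Phi(t-\epsilon)+\alpha_n/n .$$
For $\alpha\in[\alpha_n,1-\alpha_n]$ we have $|\bar\Phi(z_\alpha\pm\epsilon)-\alpha|\ge c\epsilon\alpha_n$, which exceeds $\alpha_n/n$ for large $n$. Therefore
$$t\ge z_\alpha+2\epsilon\ \Longrightarrow\ \hat G_h(\mu_n(h)+vt)\le\alpha\ \Longrightarrow\ t\ge z_\alpha-2\epsilon. \tag{7.11}$$
Insert $t=S_n(h)$ and use the first part of Proposition 1. The probability of rejecting everywhere then lies between $\Pi_H(z_\alpha+3\epsilon)-O(n^{-A})$ and $\Pi_H(z_\alpha-3\epsilon)+O(n^{-A})$. Now apply (7.10).

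The remaining values of $\alpha$ follow by monotonicity, since $\Pi_H(z_{\alpha_n})\le n^{-A}$ and $\Pi_H(z_{1-\alpha_n})\ge1-n^{-A}$. □

PROOF OF PROPOSITION 2. Inequalities for $U$ refer to all coordinates. Let $F(L)$ be the probability in the statement.

Every bounded barrier on an interval $[0,L]$, $L>0$, is exceeded with positive probability. Indeed, a sufficiently low barrier is exceeded with positive probability. The covariance of $U_j(u)$ with $\sum_l\int_0^LU_l$ is continuous and strictly positive on $[0,L]$, and a shift by any multiple of it gives an equivalent law.

By Slepian's inequality, the probability of exceeding a barrier on two intervals is at least the product of the two probabilities. In particular,
$$F(L+L')\ge F(L)F(L'). \tag{7.12}$$
We shall reverse this inequality up to a constant.

*Step 1: an exponential change of the barrier has bounded effect.* Put
$$G_L(t)=\log P\big(U(u)\ge z+te^{-\lambda u}\text{ for }0\le u\le L\big).$$
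This function is finite, concave in $t$, and nonincreasing in both $t$ and $L$. Let
$$M=\lambda^{-1}\log2,\qquad C_1=-2\log P(U\ge z+1\text{ on }[0,M]).$$
For $t=1$ the barrier is at most $z+1$ on $[0,M]$. Beyond $M$ it is a translate of the barrier for $t=1/2$. So for $L\ge M$, Slepian's inequality, stationarity and concavity give
$$G_L(1)\ \ge\ -\tfrac12C_1+G_{L-M}(\tfrac12)\ \ge\ -\tfrac12C_1+G_L(\tfrac12)\ \ge\ -\tfrac12C_1+\tfrac12G_L(0)+\tfrac12G_L(1).$$
Hence $G_L(1)\ge G_L(0)-C_1$. For $L<M$ this inequality is immediate. Using concavity once more for $t\ge0$, and monotonicity for $t<0$, we obtain
$$P\big(U(u)+te^{-\lambda u}\ge z\text{ for }0\le u\le L\big)\le e^{C_1t_+}F(L) \tag{7.13}$$
for all $L$ and $t$. The time-reversed process satisfies the same bound.

*Step 2: decoupling.* Regard $I_1=[-L,0]$ and $I_2=[0,L']$ as disjoint index sets. Let $U^{(1)},U^{(2)}$ be copies of $U$, and let $\xi,\xi_1,\xi_2$ be standard normal, all independent of each other and of $U$. With $\phi(u)=\sqrt{C_0}\,e^{-\lambda|u|}$, define on $I_i$, $i=1,2$,
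$$X_j(u)=U_j(u)+\xi_i\phi(u),\qquad Y_j(u)=U^{(i)}_j(u)+\xi\phi(u).$$
Within each interval, $X$ and $Y$ have the same covariances. For $u\in I_1$ and $u'\in I_2$, the covariance of $X$ is at most $C_0e^{-\lambda|u-u'|}=\phi(u)\phi(u')$, and this is the covariance of $Y$. Slepian's inequality gives $P(X\ge z)\le P(Y\ge z)$.

Restricting to $\xi_1,\xi_2\ge0$ shows that $P(X\ge z)\ge F(L+L')/4$. Conditioning on $\xi$ and using (7.13) on each interval shows that
$$P(Y\ge z)\le F(L)F(L')\,E\exp\big(2C_1\sqrt{C_0}\,\xi_+\big).$$
Thus, with a constant $C_2$ independent of $L$ and $L'$,
$$F(L+L')\le C_2F(L)F(L'). \tag{7.14}$$

*Step 3: conclusion.* By (7.12) and monotonicity, $\theta=-\lim_{L\to\infty}L^{-1}\log F(L)$ exists and is finite. By (7.12) and (7.14), for every positive integer $l$,
$$F(L)^l\le F(lL)\le C_2^{\,l-1}F(L)^l.$$
Taking $l$th roots and letting $l\to\infty$ gives $F(L)\le e^{-\theta L}\le C_2F(L)$. If $\theta$ were zero, $U_1$ would stay above $z$ on $[0,\infty)$ with positive probability. This is impossible, because a stationary Gaussian process whose correlation tends to zero is ergodic. □

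PROOF OF THEOREM 2. Put $L=\log R$ and $F_L(z)=P(Z\ge z\text{ on }[0,L])$. By (2.1), Proposition 2 applies to $Z$ at level $z_\alpha$. It defines $\theta(\alpha)$ and $c_\alpha$.

Since $E(Z(u)-Z(u'))^2\le d|u-u'|$, the inequalities of Dudley and Borell show that w.o.p. $Z$ varies by at most $n^{-\eta/4}$ on every gap of the grid. Hence
$$F_L(z)\le\Pi_H(z)\le F_L(z-n^{-\eta/4})+O(n^{-A}).$$
Also $F_L(z_\alpha)\ge c_\alpha n^{-\gamma_1\theta(\alpha)}$. Choosing $A$ large in (7.10) and Theorem 1, we find that the probability of rejecting everywhere is $(1+o(1))F_L(z_\alpha)$. This proves the first assertion.

Let $z=z_\alpha\ge0$. For the lower bound in (4.1), take for $\nu$ Lebesgue measure on $[0,L]$ divided by $\tau$. Then $g_\nu\le1$ and $s^2\sim L/\tau$ as $L\to\infty$. Moreover $\zeta\ge0$ whenever $Z\ge0$ on $[0,L]$. Therefore
$$F_L(z)\le P(Z-zg_\nu\ge0\text{ on }[0,L])=E\big[e^{-z\zeta-z^2s^2/2};\,Z\ge0\text{ on }[0,L]\big]\le e^{-z^2s^2/2}F_L(0).$$
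Let $L\to\infty$.

For the upper bound, note that $-L^{-1/2}\Phi^{-1}F_L(z_\alpha)\to\sqrt{2\theta(\alpha)}$. So (7.8) and (7.9) give
$$\sqrt{2\theta(\alpha)}\le\sqrt{2\theta(1/2)}+z\sqrt\tau/\tau_M.$$
Let $M\to\infty$.

Finally, let $W$ be Brownian motion. The process $Z^\circ(u)=e^{-du/2}W(e^{du})$ has correlation $e^{-d|u|/2}\le r(u)$. By Slepian's inequality and the arcsine law,
$$F_L(0)\ge P(W\ge0\text{ on }[1,R^d])=p_R. \tag{7.15}$$
Hence $\theta(1/2)\le d/2$. Together with $\tau\ge4/d$ this gives the last inequality in (4.1). □

PROOF OF THEOREM 3. For (a), insert $t=S^*(h)$ in (7.11), and complete the proof of Theorem 1 conditionally on the data.

For (b), the bootstrap curves are independent given the data. By Proposition 1 and fact (iii), $(S_n,S^{*1},\dots,S^{*B})$ can be coupled with independent copies $(Z_0,\dots,Z_B)$ of $Z_H$, within $\epsilon_n$ and w.o.p. Up to an error $O(n^{-A})$, the probability in question lies between the probabilities that all $Z_0-Z_j$ are at least $3\epsilon_n$, and at least $-3\epsilon_n$, on the grid.

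Shifting $Z_0$ shows that (7.8) and (7.10) hold for these probabilities. The passage from the grid to the interval is as in the proof of Theorem 2. The process $U_j=Z_0-Z_j$ has covariances $(1+1_{\{j=l\}})\,r(u-u')$, so Proposition 2 applies with $z=0$. For $B=1$, $U_1/\sqrt2$ has the law of $Z$. □

PROOF OF PROPOSITION 3. For the uniform kernel, $Z(u)$ has the law of $\sqrt3\,e^{-3u/2}I(e^u)$, where $I(t)=\int_0^tW$. It is known that
$$P(I\ge-1\text{ on }[0,e^L])=e^{-L/4+o(L)}$$
[Goldman (1971), Sinai (1992); see Aurzada and Simon (2015)]. By Slepian's inequality this probability is at least $cF_L(0)$. It is at most $P(Z(u)\ge-\sqrt3e^{-u/2}\text{ on }[0,L])$, which is at most $CF_L(0)$ by (7.13). So $\theta(1/2)=1/4$.

For the Gaussian kernel in the plane, $r=1/\cosh$. The stationary Gaussian process with this correlation stays positive on $[0,L]$ with probability $e^{-3L/8+o(L)}$. This was found by Poplavskyi and Schehr (2018) and proved by FitzGerald, Tribe and Zaboronski (2022). Their result is stated for the Gaussian power series, which becomes this process after standardization and the substitution $x=\tanh u$.

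The numerical bounds follow from (4.1). □

PROOF OF PROPOSITION 4. Let $L=\log R$. On the event defining $\Pi_H(z)$, the average of $Z$ at the two extreme bandwidths is at least $z$. This average has variance $(1+r(L))/2$, which gives the upper bound.

For the lower bound, Slepian's inequality allows us to replace $Z$ by $Z^\circ$ on $[0,L]$. Let $\nu$ consist of masses $1/2$ at $0$ and $L$, together with $d/4$ times Lebesgue measure on $[0,L]$. For $Z^\circ$ a direct integration gives $g_\nu=1$ on $[0,L]$, and so $s^2=1+dL/4$. Apply (7.8) to $Z^\circ$, starting from level zero, where the probability is $p_R$ by (7.15). □
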